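# Energy Minimization via Graph Cuts: Which Orders Need a Constant Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary energy can be minimized by one graph cut whenever auxiliary variables turn it into a submodular quadratic. Freedman and Drineas showed that an energy with k-wise interactions has such a representation if its mixed differences of all orders 2, …, k are nonpositive. We weaken this hypothesis and then show where the weakening must stop.

For a submodular energy, it is enough that at each order 3, …, k−1 the differences share a sign. The sign may be positive or negative and may change with the order, and nothing is required at order k. None of the orders 3, …, k−1 can be omitted from this hypothesis, even if all the other orders are nonpositive.

For a function of only k ≥ 8 variables, nonpositivity up to order k − ⌊√(k/3)⌋ suffices, while nonpositivity up to order ⌊k/4⌋ does not. Finally, the original condition is necessary whenever the negative nonlinear terms form a cover-free family.

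**Keywords:** energy minimization, graph cuts, higher-order energies, submodularity.

## 1 Introduction

Minimum cuts have been a standard optimization tool in computer vision since the work of Boykov *et al.* [3]. They apply directly to pairwise energies. An energy in the class $\mathcal F^k$, where up to $k$ pixels interact, must first be rewritten as a pairwise submodular energy with auxiliary variables. When this can be done exactly, we call the energy *representable*.

How can representability be read off from an energy? Submodularity is necessary, and in $\mathcal F^3$ it is sufficient, by results of Billionnet and Minoux [1] and of Kolmogorov and Zabih [11]. For general $k$, Freedman and Drineas [7] showed that it suffices for all nonlinear coefficients to be nonpositive, a class that goes back to Rhys [14]. They also noted that their argument for removing the condition on the top coefficients works only for $k=3$. Zalesky [16] and Živný and Jeavons [18] allowed positive coefficients when they are paid for by the quadratic terms.

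The closest work to ours is that of Živný, Cohen and Jeavons [17]. They showed that the functions known as fans are representable, characterized the representable functions of four variables, and thereby proved that submodularity is not sufficient in $\mathcal F^4$. Representability of a general function can be decided by a linear program, but one of doubly exponential size [4, 13].

The condition of [7] says that the mixed differences of every order $2,\dots,k$ are nonpositive. Submodularity says the same about order 2 alone. We determine which of the orders in between are needed. Our contributions are the following.

1. Weaker sufficient conditions.

   (a) A submodular energy in $\mathcal F^k$ is representable if its differences have a common sign at each of the orders $3,\dots,k-1$ (Theorem 3). All $2^{k-3}$ choices of signs are allowed, and order $k$ is unrestricted. For a given choice, the test has one inequality per set of pixels, as in [7].

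   (b) A function of only $k\ge3$ variables is representable if its differences of orders $2,\dots,k-\lfloor\sqrt{k/3}\rfloor$ are nonpositive (Theorem 4).

2. Limits on any further weakening.

   (a) For every $m\ge3$, some non-representable energy in $\mathcal F^{m+1}$ has nonpositive differences at every order $j\ge 2$ except $j=m$. Hence the set of orders in 1(a) is exactly the right one, for every $k$ (Theorem 8, our main result). The case $k=3$ is the theorem of [1, 11], and the negative part of the case $k=4$ is due to [17].

   (b) For functions of $k\ge 8$ variables, nonpositivity at orders $2,\dots,\lfloor k/4\rfloor$ is not sufficient (Theorem 9).

   (c) If no negative nonlinear term is covered by one or two others, the condition of [7] is necessary as well as sufficient (Theorem 10).

The graph constructions behind item 1 are known. What is new there is the criteria and the decompositions that prove them. Items 2(a) and 2(b) rest on a family of inequalities for representable energies that we obtain by Gaussian elimination.

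Section 2 treats the sufficient conditions, and Section 3 their limits.

## 2 Sufficient Conditions

Section 2.1 fixes notation and records the known constructions that we need. After that, the arguments are algebraic. Section 2.2 restates the earlier criteria in terms of signs of differences. Section 2.3 handles $\mathcal F^k$, and Section 2.4 handles a single clique.

### 2.1 Some Useful Constructions

Write $[n]=\{1,\dots,n\}$ and $\mathbf x_\alpha=\prod_{i\in\alpha}x_i$. Every $E:\{0,1\}^n\to\mathbb R$ has a unique expansion
$$E(x)=\sum_{\alpha\subseteq[n]}a_\alpha\mathbf x_\alpha .$$
The class $\mathcal F^k$ consists of the energies of degree at most $k$, in any number of variables. The letter $L$ denotes an affine function.

We call $E$ *representable* if
$$E(x)=\min_{y\in\{0,1\}^N}Q(x,y)\qquad\text{for all }x,$$
for some $N$ and some quadratic $Q$ whose quadratic coefficients are all nonpositive. Minimizing such a $Q$ is a minimum cut problem [7, 11]. Representability is preserved by taking nonnegative combinations, adding affine functions, and fixing variables. It implies submodularity [11].

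**Theorem 1 (known).** *The following functions are representable.*

*(i) $h(\sum_{i\in\alpha}x_i)$ for concave $h$, with at most $|\alpha|-1$ auxiliary variables [10, 15]. This includes $-\mathbf x_\alpha$.*

*(ii) The fan $(q-2)\mathbf x_\alpha-\sum_{j=1}^q\mathbf x_{\alpha\setminus\gamma_j}$, where $q\ge3$ and $\gamma_1,\dots,\gamma_q$ are pairwise disjoint nonempty subsets of $\alpha$.*

**Proof:** For (i), let $u=\sum_{i\in\alpha}x_i$ and $b_t=2h(t)-h(t-1)-h(t+1)\ge0$. Comparing second differences in $u$ gives
$$h(u)=L+\sum_{t=1}^{|\alpha|-1}b_t\min_{y_t\in\{0,1\}}y_t(t-u).$$
The functions in (ii) are upper fans, introduced in [12]. Their representability is Theorem 3.1 of [17]. □

### 2.2 Recasting the Known Conditions

Let $\Delta_iE(x)$ be the value of $E$ with $x_i$ set to 1, minus its value with $x_i$ set to 0. Let $\Delta_\beta=\prod_{i\in\beta}\Delta_i$. Then
$$\Delta_\beta E(x)=\sum_{\alpha\supseteq\beta}a_\alpha\mathbf x_{\alpha\setminus\beta},\qquad\text{and in particular}\quad \Delta_\beta E(\mathbf 0)=a_\beta. \tag{1}$$

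We say that $E$ has *sign $\sigma_j\in\{-1,+1\}$ at order $j$* if $\sigma_j\Delta_\beta E(x)\ge0$ for all $x$ and all $\beta$ of size $j$. If this holds for one of the two signs, $E$ has *constant sign at order $j$*. If it holds for $\sigma_j=-1$, then $E$ is *nonpositive at order $j$*. Monotonicity properties of this kind are studied in [6].

Submodularity is nonpositivity at order 2. The condition of [7] is
$$a_\alpha\le0\qquad\text{for all }|\alpha|\ge2. \tag{2}$$
By (1), it is equivalent to $\sigma_j=-1$ for all $j\ge2$. Zalesky's submodular energies with nonnegative coefficients above degree two [16] are those with $\sigma_j=+1$ for all $j\ge3$. Exchanging the labels 0 and 1 multiplies $\sigma_j$ by $(-1)^j$, which gives two more classes.

These criteria therefore correspond to four particular sign sequences. We show next that every sequence works, and that its last entry is not needed.

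### 2.3 The General $\mathcal F^k$ Case

The idea is to replace the monomials by a basis adapted to the signs. Our basis is a Boolean analogue of the Abel–Goncharov polynomials, which play this role for Bernstein's regularly monotone functions of one real variable; see [2].

**Lemma 2.** *Let $|\alpha|=m\ge2$, and let $\tau_2,\dots,\tau_m$ be signs with $\tau_2=-1$. There is a symmetric polynomial $P$ in the variables of $\alpha$, with leading term $\tau_m\mathbf x_\alpha$, such that:*

*(i) for $2\le|\beta|=j<m$, the difference $\Delta_\beta P$ vanishes at $\mathbf 0$ if $\tau_j=\tau_{j+1}$, and at $\mathbf 1$ otherwise;*

*(ii) $P$ has sign $\tau_j$ at every order $2\le j\le m$;*

*(iii) $P$ is a concave function of $\sum_{i\in\alpha}x_i$.*

**Proof:** Let $e_j$ be the elementary symmetric polynomial of degree $j$ in the variables of $\alpha$. Put $P=\sum_{j=2}^mc_je_j$, where $c_m=\tau_m$ and, for $j=m-1,\dots,2$,
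$$c_j=\begin{cases}0&\text{if }\tau_j=\tau_{j+1},\\[2pt] -\sum_{i>j}\binom{m-j}{i-j}c_i&\text{otherwise.}\end{cases}$$
If $\beta\not\subseteq\alpha$, then $\Delta_\beta P=0$. If $\beta\subseteq\alpha$ has size $j$, then
$$\Delta_\beta P(\mathbf 0)=c_j,\qquad \Delta_\beta P(\mathbf 1)=\sum_{i\ge j}\binom{m-j}{i-j}c_i .$$
This proves (i).

We prove (ii) by downward induction, the case $j=m$ being clear. Suppose it holds at order $j+1$, and let $|\beta|=j$. If $\tau_j=\tau_{j+1}$, then $\tau_j\Delta_\beta P$ is nondecreasing in every variable and vanishes at $\mathbf 0$. Otherwise it is nonincreasing in every variable and vanishes at $\mathbf 1$. In both cases it is nonnegative.

Since $P$ is symmetric, it is a function of $\sum_{i\in\alpha}x_i$. The second differences of this function are the order 2 differences of $P$, which are nonpositive by (ii). This proves (iii). □

For example, the signs $(\tau_2,\dots,\tau_5)=(-,-,+,+)$ give $P=e_5-e_3$, with values $0,0,0,-1,-4,-9$.

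Now fix $k\ge3$ and signs $\sigma_2,\dots,\sigma_{k-1}$ with $\sigma_2=-1$. For $E\in\mathcal F^k$ and $2\le|\beta|=j\le k-1$, define
$$\lambda_\beta=\begin{cases}
\sigma_j\,a_\beta&\text{if }j\le k-2\text{ and }\sigma_j=\sigma_{j+1},\\[2pt]
\sigma_j\sum_{\alpha\supseteq\beta}a_\alpha&\text{if }j\le k-2\text{ and }\sigma_j\ne\sigma_{j+1},\\[2pt]
\sigma_j\,a_\beta+\sum_{i\notin\beta}\min\{0,\sigma_j\,a_{\beta\cup\{i\}}\}&\text{if }j=k-1.
\end{cases}$$
Our criterion is
$$\boxed{\ \lambda_\beta\ge0\qquad\text{for all }\beta\text{ with }2\le|\beta|\le k-1.\ } \tag{3}$$

**Theorem 3.** *An energy $E\in\mathcal F^k$ has sign $\sigma_j$ at every order $2\le j\le k-1$ if and only if (3) holds. In that case $E$ is representable. The representation uses at most $|\alpha|-1$ auxiliary variables for each set $\alpha$ of size at least 3 that is contained in a monomial of $E$, and no others.*

**Proof:** For each $\alpha$ with $2\le|\alpha|\le k$, let $P_\alpha$ be the polynomial of Lemma 2 with $\tau_j=\sigma_j$ for $j\le k-1$. When $|\alpha|=k$, take $\tau_k$ to be the sign of $a_\alpha$, with either choice if $a_\alpha=0$. Thus $\tau_k$ depends on $\alpha$.

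The leading term of $P_\alpha$ is $\pm\mathbf x_\alpha$, and its other terms involve proper subsets of $\alpha$. Hence there is a unique expansion
$$E=L+\sum_{2\le|\alpha|\le k}\mu_\alpha P_\alpha, \tag{4}$$
and $\mu_\alpha=0$ unless $\alpha$ is contained in a monomial of $E$. For $|\alpha|=k$ we have $\mu_\alpha=|a_\alpha|$. We claim that $\mu_\beta=\lambda_\beta$ for every smaller $\beta$.

First let $|\beta|=j\le k-2$. Put $\xi=\mathbf 0$ if $\sigma_j=\sigma_{j+1}$, and $\xi=\mathbf 1$ otherwise. By Lemma 2(i), $\Delta_\beta P_\alpha(\xi)=0$ for all $\alpha\ne\beta$, while $\Delta_\beta P_\beta=\sigma_j$. Therefore
$$\mu_\beta=\sigma_j\Delta_\beta E(\xi)=\lambda_\beta .$$

Next let $|\beta|=k-1$. For $i\notin\beta$, the function $\ell_i=\sigma_{k-1}\Delta_\beta P_{\beta\cup\{i\}}$ is either $x_i$ or $1-x_i$. By (4),
$$\sigma_{k-1}\Delta_\beta E=\mu_\beta+\sum_{i\notin\beta}|a_{\beta\cup\{i\}}|\,\ell_i .$$
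The $\ell_i$ involve different variables, so they can all be made zero at once. Thus $\mu_\beta$ is the minimum of the affine function $\sigma_{k-1}\Delta_\beta E$. By (1), this minimum is $\lambda_\beta$. The claim follows.

In each case $\lambda_\beta$ is a value of $\sigma_j\Delta_\beta E$, so the sign conditions imply (3). Conversely, under (3) all the coefficients in (4) are nonnegative. Lemma 2(ii) then gives the sign conditions. Lemma 2(iii) and Theorem 1(i) give the representation. Pairs need no auxiliary variable, since $P_{\{i,j\}}=-x_ix_j$. □

When all the signs are negative, (3) reads
$$a_\beta\le0\quad(2\le|\beta|\le k-2),\qquad a_\beta+\sum_{i\notin\beta}\max\{0,a_{\beta\cup\{i\}}\}\le0\quad(|\beta|=k-1).$$
This is already strictly weaker than (2). For $k=3$ it is the regularity condition of [11].

For fixed $k$, one can try all $2^{k-3}$ sign sequences and build the graph in polynomial time. By contrast, testing submodularity alone is co-NP-complete in $\mathcal F^4$ [8].

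### 2.4 The Case of a Single Clique

An energy is often given as a sum of clique potentials, which may be treated one at a time. For a function of only $k$ variables, a growing number of the top orders can be left free.

**Theorem 4.** *Let $k\ge3$ and $s=\lfloor\sqrt{k/3}\rfloor$. A function $E$ of $k$ variables that is nonpositive at orders $2,\dots,k-s$ is representable.*

**Proof:** Put $r=k-s$, $q=3s$ and $a_\beta^-=\max\{0,-a_\beta\}$. We cancel each positive nonlinear coefficient with a random fan, and then check that no negative coefficient is overdrawn.

Let $|\alpha|\ge2$ and $a_\alpha>0$. By (1), $|\alpha|=r+t$ with $1\le t\le s$. For any $t$-subset $B$ of $\alpha$, evaluate the order $r$ difference $\Delta_{\alpha\setminus B}E$ at the indicator vector of $B$. This gives $\sum_{\gamma\subseteq B}a_{\alpha\setminus\gamma}\le0$, and hence
$$\sum_{\emptyset\ne\gamma\subseteq B}a^-_{\alpha\setminus\gamma}\ge a_\alpha .$$
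So there is a probability distribution $D_B$ on the nonempty subsets of $B$ with $D_B(\gamma)\le a^-_{\alpha\setminus\gamma}/a_\alpha$.

Since $(q-1)t\le3s^2-s\le r$, we have $qt\le|\alpha|$. Choose pairwise disjoint $t$-subsets $B_1,\dots,B_q$ of $\alpha$ uniformly at random, and draw $\gamma_j$ from $D_{B_j}$. By Theorem 1(ii), the function
$$F_\alpha=\frac{a_\alpha}{q-2}\,\mathbb E\Big[(q-2)\mathbf x_\alpha-\sum_{j=1}^q\mathbf x_{\alpha\setminus\gamma_j}\Big]=a_\alpha\mathbf x_\alpha-\sum_{\beta\subsetneq\alpha,\ |\beta|\ge r}b_{\alpha\beta}\,\mathbf x_\beta$$
is representable. A fixed set $\gamma\subseteq\alpha$ lies in $B_j$ with probability at most $(t/|\alpha|)^{|\gamma|}\le q^{-|\gamma|}$. Therefore
$$0\le b_{\alpha\beta}\le\frac q{q-2}\,q^{-|\alpha\setminus\beta|}\,a_\beta^- .$$

A set $\beta$ of size at least $r$ omits at most $s$ of the $k$ variables, so
$$\sum_\alpha b_{\alpha\beta}\le\frac q{q-2}\Big(\big(1+\tfrac1q\big)^s-1\Big)a_\beta^- .$$
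The factor in front of $a_\beta^-$ equals 1 for $s=1$. For $s\ge2$ it is at most $\frac32(e^{1/3}-1)<1$. Hence $E-\sum_\alpha F_\alpha$ satisfies (2), and it is representable by Theorem 1(i). So is $E$. □

## 3 Limits of Sign Conditions

We now prove non-representability, for any number of auxiliary variables. Section 3.1 derives the necessary inequalities. Section 3.2 uses them to find the exact threshold for one family of energies, and Section 3.3 draws the consequences. Section 3.4 gives a converse to the theorem of [7], and Section 3.5 lists what remains open.

### 3.1 A Useful Inequality

Let $(x^\omega)_{\omega\in\Omega}$ be a finite family of labelings, with repetitions allowed, and put
$$U_i=\{\omega\in\Omega:x_i^\omega=1\}.$$
A *rule* is a nondecreasing function $\varphi:2^\Omega\to\{0,1\}$ with $\varphi(\Omega)=1$. It produces the labeling $x^\varphi$ given by $x_i^\varphi=\varphi(U_i)$. The rule $\delta_\omega$, which equals 1 on the sets containing $\omega$, produces $x^\omega$.

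The first lemma is a form of the polymorphism argument of [4, 17].

**Lemma 5.** *If $E$ is representable, there is a linear functional $\Lambda$ on the real functions on $2^\Omega$ such that $\Lambda(\varphi)\ge E(x^\varphi)$ for every rule $\varphi$, with equality for every $\delta_\omega$.*

**Proof:** Write $z=(x,y)$, and let $Q(z)=c+\sum_uc_uz_u+\sum_{u<v}c_{uv}z_uz_v$ represent $E$, with $c_{uv}\le0$. Extend each $x^\omega$ to a vector $z^\omega$ with $Q(z^\omega)=E(x^\omega)$. Put $U_u=\{\omega:z^\omega_u=1\}$ for every coordinate $u$, and define
$$\Lambda(\varphi)=c\,\varphi(\Omega)+\sum_uc_u\varphi(U_u)+\sum_{u<v}c_{uv}\varphi(U_u\cap U_v).$$
Then $\Lambda(\delta_\omega)=Q(z^\omega)=E(x^\omega)$. A rule satisfies $\varphi(U_u\cap U_v)\le\varphi(U_u)\varphi(U_v)$, so
$$\Lambda(\varphi)\ge Q\big((\varphi(U_u))_u\big)\ge E(x^\varphi).\qquad\square$$

The difficulty is to find useful rules. In [17], five rules are given by a table and verified exhaustively. We obtain systems of any size from the pivots of an echelon form, a device familiar from algebraic shifting [9].

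Let $f_1,\dots,f_{|\Omega|}$ be an ordered basis of the linear functionals on $\mathbb R^\Omega$. The *pivot* of a nonzero vector $v$ is the first $f_j$ with $f_j(v)\ne0$. Define labelings $y^j$ by setting $y^j_i=1$ exactly when some vector supported in $U_i$ has pivot $f_j$.

**Lemma 6.** *If $E$ is representable, then*
$$\sum_jE(y^j)\le\sum_{\omega\in\Omega}E(x^\omega).$$

**Proof:** Let $\varphi_j(U)=1$ if some vector supported in $U$ has pivot $f_j$, and let $\varphi_j(U)=0$ otherwise. This is a rule, and it produces $y^j$.

Consider the vectors supported in $U$ on which $f_1,\dots,f_j$ vanish. As $j$ runs from 0 to $|\Omega|$, the dimension of this space falls from $|U|$ to 0, and at step $j$ it falls by $\varphi_j(U)$. Hence $\sum_j\varphi_j(U)=|U|$ for every $U$, that is,
$$\sum_j\varphi_j=\sum_\omega\delta_\omega .$$
Apply the functional $\Lambda$ of Lemma 5 to both sides. □

### 3.2 A Family with an Exact Threshold

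Let $m\ge3$ and $d\ge2$ be integers, and let $w>0$. Take $m$ blocks of $d$ variables $x_{p,l}$, with $p\in[m]$ and $l\in[d]$. Let $u_p=\sum_lx_{p,l}$, and define
$$H_{m,d,w}=\prod_{p=1}^mu_p-w\sum_{p=1}^m\left(1+\binom{u_p}2\right)\prod_{q\ne p}u_q. \tag{5}$$

A *transversal* is a set with exactly one variable from each block. In (5), each transversal has coefficient $+1$. Each set obtained from a transversal by deleting or adding one variable has coefficient $-w$. There are no other terms, so $H_{m,d,w}\in\mathcal F^{m+1}$.

**Theorem 7.** *Let $H=H_{m,d,w}$.*

*(i) $H$ is nonpositive at every order $j>m$, and at every order $j\ge 2$ with $(m-j)w\ge1$.*

*(ii) $H$ is representable if and only if $(m-2)w\ge d$.*

The conditions in (i) do not involve $d$, whereas the threshold in (ii) grows with $d$.

**Proof of (i):** If $\beta$ lies in no transversal, then $\Delta_\beta H\le0$ by (1). This covers all orders above $m$.

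Now let $\beta$ lie in a transversal, with $|\beta|=j$ and $(m-j)w\ge1$. Let $J$ be the set of the $m-j$ blocks that $\beta$ misses. The summands of (5) with $p\notin J$ contribute nonpositively to $\Delta_\beta H$. Since $1+\binom u2\ge u$ for all integers $u\ge0$,
$$\Delta_\beta H\le\prod_{p\in J}u_p-w\sum_{p\in J}\left(1+\binom{u_p}2\right)\prod_{q\in J\setminus\{p\}}u_q\le(1-w|J|)\prod_{p\in J}u_p\le0 .$$

**Proof of (ii):** Suppose that $(m-2)w\ge d$. For each transversal $\alpha$, subtract from $H$ the function
$$\mathbf x_\alpha-\frac1{m-2}\sum_{i\in\alpha}\mathbf x_{\alpha\setminus\{i\}},$$
which is representable by Theorem 1(ii). Each set $\alpha\setminus\{i\}$ lies in $d$ transversals, so its new coefficient is $-w+d/(m-2)\le0$. The remainder satisfies (2), and hence $H$ is representable.

For the converse, suppose that $H$ is representable. We apply Lemma 6 in four steps.

*The labelings.* Let $\Omega=[m]\times[d]^m$. For $t\in[d]^m$, let $T_t=\{(q,t_q):q\in[m]\}$. Let $x^{(p,t)}$ be the indicator vector of $T_t$ with its variable in block $p$ deleted. Then
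$$H(x^{(p,t)})=-w,\qquad U_{(q,l)}=\{(p,t):p\ne q,\ t_q=l\}.$$

*The functionals.* For $v\in\mathbb R^\Omega$, $t\in[d]^m$, $p\in[m]$ and $c\in\{0,\dots,d-1\}^m$, put
$$g_t(v)=\sum_{p=1}^mv(p,t),\qquad f_{p,c}(v)=\sum_{t\,:\ t_q=c_q\text{ whenever }c_q\ne0}v(p,t).$$
Thus a zero entry of $c$ acts as a wildcard. For each $c$,
$$\sum_{p=1}^mf_{p,c}\ \text{ is a sum of functionals }g_t. \tag{6}$$

For $c\ne0$, choose an index $\pi(c)$ with $c_{\pi(c)}\ne0$. Put $\pi(0)=m$. List all the $g_t$ first. Then go through the vectors $c$ in order of nondecreasing number of nonzero entries. For each $c$, list the $f_{p,c}$ with $p\ne\pi(c)$, in increasing order of $p$.

This list has $d^m+(m-1)d^m=|\Omega|$ members. Suppose they all vanish on $v$. By (6), the omitted functionals $f_{\pi(c),c}$ vanish on $v$ too. The constant function and the indicators of $1,\dots,d-1$ form a basis of $\mathbb R^{[d]}$, and the numbers $f_{p,c}(v)$ are the inner products of $v(p,\cdot)$ with their $m$-fold tensor products. So $v=0$, and the list is a basis.

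*The pivots.* Write $y^t$ and $y^{p,c}$ for the labelings that Lemma 6 attaches to $g_t$ and $f_{p,c}$. We claim that:

(a) $y^t$ is the indicator vector of $T_t$;

(b) $y^{p,c}$ is zero on block $p$, and on every block $q$ with $c_q\ne0$;

(c) $y^{m-1,0}$ is also zero on block $m$.

Let $v$ be supported in $U_{(q,l)}$. If $g_t(v)\ne0$, then $t_q=l$. Conversely, if $t_q=l$ and $p\ne q$, the unit vector at $(p,t)$ is supported in $U_{(q,l)}$ and has pivot $g_t$. This proves (a).

Now suppose that $v$ has pivot $f_{p,c}$. Since $v(q,\cdot)=0$, we have $q\ne p$. All the $g_t$ vanish on $v$. By (6), it follows that $f_{p',c'}(v)=0$ for every $c'$ preceding $c$ and every $p'\in[m]$, including $p'=\pi(c')$.

Suppose that $c_q\ne0$, and let $c'$ be $c$ with its $q$th entry replaced by 0. Then $c'$ precedes $c$. Because $v$ is supported on $t_q=l$, the number $f_{p,c}(v)$ equals $f_{p,c'}(v)$ if $c_q=l$, and equals 0 otherwise. In both cases it is zero, which is impossible for a pivot. This proves (b).

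Finally, suppose that $(p,c)=(m-1,0)$ and $q=m$. Then $f_{1,0},\dots,f_{m-2,0}$ vanish on $v$ because they precede the pivot, and $f_{m,0}(v)=0$ because $v(m,\cdot)=0$. By (6), $f_{m-1,0}(v)=0$, which is again impossible. This proves (c).

*The energies.* By (a), $H(y^t)=1-mw$. On a labeling that is zero on block $p$, formula (5) reduces to $-w\prod_{q\ne p}u_q$. This is at least $-wd^{m-1}$, and it is zero if the labeling also vanishes on a second block.

For $c\ne0$, the labeling $y^{p,c}$ is zero on the two distinct blocks $p$ and $\pi(c)$. The labeling $y^{m-1,0}$ is zero on blocks $m-1$ and $m$. So among the $y^{p,c}$, only $y^{1,0},\dots,y^{m-2,0}$ can have nonzero energy. Lemma 6 now gives
$$d^m(1-mw)-(m-2)\,w\,d^{m-1}\le-w\,m\,d^m,$$
which simplifies to $d\le(m-2)w$. □

### 3.3 Which Orders Are Needed

We can now state the main result.

**Theorem 8.** *Let $k\ge3$ and $I\subseteq\{3,\dots,k\}$. The following are equivalent, where energies may have any number of variables.*

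*(i) Every submodular energy in $\mathcal F^k$ that has constant sign at each order in $I$ is representable.*

*(ii) Every submodular energy in $\mathcal F^k$ that is nonpositive at each order in $I$ is representable.*

*(iii) $I$ contains every order $j$ with $3\le j\le k-1$.*

**Proof:** Theorem 3 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that some $m$ with $3\le m\le k-1$ is missing from $I$. The energy $H_{m,m-1,1}$ lies in $\mathcal F^{m+1}\subseteq\mathcal F^k$. By Theorem 7(i), it is nonpositive at every order $j\ge2$ other than $m$. In particular it is submodular, and nonpositive at each order in $I$. By Theorem 7(ii), it is not representable, since $m-2<m-1$. So (ii) fails. □

The same family shows that a single clique needs a linear number of orders.

**Theorem 9.** *For every $k\ge8$, some function of $k$ variables is nonpositive at orders $2,\dots,\lfloor k/4\rfloor$ and is not representable.*

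**Proof:** Let $m=\lfloor k/2\rfloor$ and $s=\lfloor m/2\rfloor$. Take $H_{m,2,1/s}$, with one unused variable added if $k$ is odd. By Theorem 7(i), it is nonpositive at orders $2,\dots,m-s$, and $m-s=\lceil m/2\rceil\ge\lfloor k/4\rfloor$. Since $2s\ge m-1$, we have $(m-2)/s<2$. By Theorem 7(ii), it is not representable. □

### 3.4 When the Original Condition Is Necessary

A family of sets is *cover-free* if no member is contained in the union of one or two other members [5].

**Theorem 10.** *Suppose that the sets $\alpha$ with $|\alpha|\ge2$ and $a_\alpha<0$ form a cover-free family. Then $E$ is representable if and only if (2) holds.*

**Proof:** Sufficiency is the theorem of [7]. For necessity, suppose that $E$ is representable and violates (2). Let $T$ be a minimal set with $|T|\ge2$ and $a_T>0$. Fix the variables outside $T$ to zero and discard the affine part. This leaves a representable energy
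$$E=a_T\mathbf x_T+\sum_{S\in\Omega}a_S\mathbf x_S,$$
where $\Omega$ is a cover-free family of proper subsets of $T$. We identify sets with their indicator vectors, so that $E(S)=a_S$ for $S\in\Omega$.

Every $i\in T$ lies in a member of $\Omega$. Otherwise $\Delta_{\{i,j\}}E(T)=a_T>0$ for any other $j\in T$, contradicting submodularity. Hence $|\Omega|\ge2$. If $\Omega=\{S,S'\}$, the submodular inequality for $S$ and $S'$ gives $a_T\le0$. So $|\Omega|\ge3$, and then no two members have union $T$.

Apply Lemma 5 to the labelings $S\in\Omega$. For nonempty $J\subseteq\Omega$, let $\varphi_J=\prod_{S\in J}\delta_S$. This rule produces the set $X_J=\bigcap_{S\in J}S$. We claim that
$$\Lambda(\varphi_J)=E(X_J).$$
The right side is zero when $|J|\ge2$, since $X_J$ then contains no member of $\Omega$.

The claim holds for $|J|=1$. Assume it for $J$, and let $S\in\Omega\setminus J$. We have
$$\varphi_{J\cup\{S\}}+\max\{\varphi_J,\delta_S\}=\varphi_J+\delta_S .$$
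The two rules on the left produce $X_J\cap S$ and $X_J\cup S$. By cover-freeness, the only members of $\Omega$ inside $X_J\cup S$ are $S$ and, when $|J|=1$, the member of $J$. Also $X_J\cup S\ne T$. Thus
$$E(X_J\cap S)+E(X_J\cup S)=E(X_J)+E(S)=\Lambda(\varphi_J)+\Lambda(\delta_S).$$
The two inequalities that Lemma 5 gives for the rules on the left therefore add up to an equality. So both are equalities, which proves the claim.

Finally, the rule $\max_{S\in\Omega}\delta_S=\sum_{J\ne\emptyset}(-1)^{|J|+1}\varphi_J$ produces $T$. Therefore
$$\sum_Sa_S=\Lambda\big(\max_S\delta_S\big)\ge E(T)=a_T+\sum_Sa_S,$$
which contradicts $a_T>0$. □

For example, let $S$ run over the seven lines of the Fano plane. The energy $\varepsilon x_1\cdots x_7-\sum_S\mathbf x_S$ is submodular for $0\le\varepsilon\le1$, but it is not representable for any $\varepsilon>0$.

### 3.5 What Remains Open

We close with two comments on the scope of these results.

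1. Theorem 8 identifies the orders that are needed when the signs are unspecified or all negative. It does not characterize all representable energies. Nor does it exclude that some particular sequence of mixed signs allows further orders to be left free. The first such case is that of submodular energies in $\mathcal F^4$ with nonnegative quartic coefficients, which we have not settled.

2. For a single clique of $k$ variables, Theorems 4 and 9 show that nonpositivity is needed up to an order linear in $k$. The constant lies between $1/4$ and $1$, and we have not determined it.

## References

[1] A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12, 1985.

[2] R. P. Boas. Signs of derivatives and analytic behavior. *American Mathematical Monthly*, 78, 1971.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Machine Intell.*, 23(11), 2001.

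[4] D. Cohen, M. Cooper, and P. Jeavons. An algebraic characterisation of complexity for valued constraints. In *Proc. CP*, 2006.

[5] P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of two others. *Journal of Combinatorial Theory, Series A*, 33, 1982.

[6] S. Foldes and P. L. Hammer. Submodularity, supermodularity, and higher-order monotonicities of pseudo-Boolean functions. *Mathematics of Operations Research*, 30(2), 2005.

[7] D. Freedman and P. Drineas. Energy minimization via graph cuts: settling what is possible. In *Proc. CVPR*, 2005.

[8] G. Gallo and B. Simeone. On the supermodular knapsack problem. *Mathematical Programming*, 45, 1989.

[9] G. Kalai. Algebraic shifting. In *Computational Commutative Algebra and Combinatorics*, Advanced Studies in Pure Mathematics 33, 2002.

[10] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *International Journal of Computer Vision*, 82, 2009.

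[11] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Trans. Pattern Anal. Machine Intell.*, 26(2), 2004.

[12] S. D. Promislow and V. R. Young. Supermodular functions on finite lattices. *Order*, 22, 2005.

[13] S. Ramalingam, C. Russell, L. Ladický, and P. H. S. Torr. Efficient minimization of higher order submodular functions using monotonic Boolean functions. arXiv:1109.2304.

[14] J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 17(3), 1970.

[15] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *Proc. NIPS*, 2010.

[16] B. Zalesky. Efficient determination of Gibbs estimators with submodular energy functions. arXiv:math/0304041, 2003.

[17] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009. Theorem numbers refer to arXiv:0811.1885.

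[18] S. Živný and P. G. Jeavons. Classes of submodular constraints expressible by graph cuts. *Constraints*, 15, 2010.
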